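# The Limit Tables of Nash Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the table-passing phase of NashProp can converge to. In a two-action graphical game with rational payoffs, let $N$ be the set of strategies that a given player uses in Nash equilibria, and let $S$ be the set that NashProp never eliminates. We prove that a pair $(N,S)$ occurs if and only if $N$ is a nonempty finite union of closed intervals with algebraic endpoints, $S$ is effectively closed, and $N\subseteq S$. Maximum degree three suffices, and so does a single cycle when the endpoints are rational. Away from two boundary rows, the limit tables themselves are arbitrary effectively closed sets.

The same construction settles the worst-case convergence time of the discretized algorithm. For $n$ players, maximum degree three and the standard resolution $\tau$, it is $\Theta(n/\tau^2)$ rounds.

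## 1 Introduction

In a *graphical game* (Kearns et al. 2001), each player occupies a vertex of a graph and is affected only by its neighbors. On a tree, all equilibria can be found by passing two-dimensional tables along the edges. The NashProp algorithm of (Ortiz and Kearns 2002) passes the same tables on graphs with cycles. Its authors proved that the tables shrink to a limit and that no equilibrium is lost on the way. Each player is left with a *projection set* of surviving strategies, within which a second phase searches for an equilibrium.

What can this limit look like? After any finite number of rounds, each table is a finite union of rectangles. Ortiz and Kearns remark in a footnote that they have no bound on the complexity of these tables. For the discretized algorithm they prove convergence within $nk/\tau^2$ rounds, where $k$ is the maximum degree, although their experiments often need only about a dozen.

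The closest results we know concern either trees or true equilibria. Exact tables have polynomial size on paths and can have exponential size on bounded-degree trees (Elkind et al. 2006). Equilibrium sets are semialgebraic. Following (Datta 2003), every nonempty compact semialgebraic subset of a cube was shown to be a projection of one (Levy 2016; Vigeral and Viossat 2016). For general constraint networks, the obvious bound on the number of rounds of arc consistency is tight (Berkholz and Verbitsky 2013), and propagation of integer bounds can also be inherently slow (Bordeaux et al. 2011). Those examples use exact discrete constraints. A player of degree three imposes a constraint with only eight parameters, whose tolerance is wider than the grid spacing.

In this work we characterize a player's projection set and its set of equilibrium strategies jointly (Theorem 8). The projection set can be any closed superset of the equilibrium strategies whose complement can be enumerated by an algorithm. For example, a player who uses the same pure strategy in every equilibrium may be left with a Cantor set, with the interval $[0,1/\pi]$, or with a copy of the complement of the halting problem. This already happens with one cycle and maximum degree three, and neither number can be lowered (Theorem 10). The general construction uses exact ties between payoffs, but Cantor sets also occur on an open set of six-player games (Theorem 3).

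We then show that the bound $nk/\tau^2$ is tight up to a constant factor for $k=3$, simultaneously in $n$ and $\tau$ (Theorem 12).

Several of our tools are borrowed. Unrolling a loopy graph is standard in the study of belief propagation (Weiss 2000). The way an indifferent player ties its two neighbors together is central to (Elkind et al. 2006). Our arithmetic gates follow (Daskalakis et al. 2009), and a flag that makes a designated player indifferent appears in (Vigeral and Viossat 2016). The encoding of two stacks by two real numbers comes from (Moore 1990; Koiran et al. 1994). Characterizations by effectively closed sets have precedents in symbolic dynamics (Hochman 2009; Borello et al. 2014). The main new device is a game with one cycle whose unrolling runs a program on a real input, although no equilibrium of the game itself can start that program.

## 2 Preliminaries

Every player has two actions. Payoffs lie in $[0,1]$ and are rational, except in Theorem 3. We write players in upper case and their mixed strategies in lower case, so $v\in[0,1]$ is the probability that $V$ plays action 0. Intervals may be single points.

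The *gain* $g_V$ is the expected payoff to $V$ of action 0 minus that of action 1. It is a multilinear polynomial in the strategies of the neighbors of $V$. The strategy $v$ is an $\epsilon$-best response exactly when

$$(1-v)\,g_V\le\epsilon\qquad\text{and}\qquad -v\,g_V\le\epsilon. \tag{1}$$

A *best response* is the case $\epsilon=0$. If $v\in[1/5,4/5]$, then (1) gives $|g_V|\le5\epsilon$.

We specify games by their gains. Any multilinear gains of absolute value at most $\Lambda$ are realized, up to the factor $\Lambda$, by the payoffs $(1\pm g_V/\Lambda)/2$. This factor does not affect exact best responses. We apply (1) to the unscaled gains and account for $\Lambda$ in Theorem 12.

We identify a table with its set of 1 entries. NashProp starts from $T^0_{WV}=[0,1]^2$ for all neighbors $W,V$. Let $U_1,U_2,\dots$ be the other neighbors of $V$. Then $(w,v)\in T^{r+1}_{WV}$ if and only if there are strategies $u_i$ such that

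1. $(v,u_i)\in T^r_{VU_i}$ for all $i$; and
2. $v$ is a best response to $w$ and $\vec u$.

The tables decrease to a limit $T^*_{WV}=\bigcap_r T^r_{WV}$. The *projection set* $P^r_V$ is defined by the same two conditions, with no $W$ and with the $U_i$ ranging over all neighbors of $V$. Using the limit tables gives $P^*_V$. We write $N_V$ for the set of strategies that $V$ plays in Nash equilibria. The *discretized* algorithm allows only multiples of $\tau$ as strategies and asks only for $\epsilon$-best responses.

A set $S\subseteq[0,1]^d$ is *effectively closed* if some algorithm lists open boxes with rational corners whose union is $\mathbb R^d\setminus S$.

## 3 Exact Tables: The Unrolled Game

We may assume that the graph $G$ is connected. Let $\tilde G$ be its universal cover. This is a tree in which each vertex is a copy of a player, has one neighbor for each neighbor of that player, and has the same gain.

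Take adjacent copies of $W$ and $V$ and delete the edge between them. The component rooted at the copy of $V$ is the *branch at $WV$*. An *$\epsilon$-extension* of $(w,v)$ assigns $w$ to the copy of $W$, $v$ to the root, and strategies to the rest of the branch, so that every vertex of the branch plays an $\epsilon$-best response. When $\epsilon=0$ we call it an *extension*. An extension *to depth $r$* constrains only the vertices at distance less than $r$ from the root.

**Lemma 1** *(a) A pair lies in $T^r_{WV}$ if and only if it has an extension to depth $r$, and in $T^*_{WV}$ if and only if it has an extension. The same holds for discretized tables and grid-valued $\epsilon$-extensions.*

*(b) $P^*_V$ is the set of strategies played by a copy of $V$ in equilibria of $\tilde G$.*

*(c) Any assignment to some vertices of $G$ or $\tilde G$ can be completed so that all newly assigned vertices play best responses.*

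**Proof:** The claim about $T^r$ follows by induction, since the branches below a vertex are disjoint. Each best-response condition is closed in the compact product space of assignments. Hence extensions to every depth yield an extension, which proves (a). Joining the branches around a copy of $V$ gives (b).

For (c), take finitely many unassigned vertices and freeze the others arbitrarily. The theorem of (Nash 1951) satisfies the conditions of the chosen vertices. By compactness, all the conditions can be satisfied at once. $\square$

Every equilibrium of $G$ lifts to one of $\tilde G$, which recovers the known inclusion $N_V\subseteq P^*_V$. There are two further restrictions.

**Lemma 2** *The sets $T^*_{WV}$ and $P^*_V$ are effectively closed. The set $N_V$ is a nonempty finite union of closed intervals with algebraic endpoints.*

**Proof:** The sets $T^r_{WV}$ and $P^r_V$ are compact and semialgebraic, with descriptions computable from $r$. Compactness gives $P^*_V=\bigcap_rP^r_V$. Since the first-order theory of the reals is decidable (Tarski 1951), we can list the rational boxes that miss $T^r_{WV}$, or $P^r_V$, for some $r$. The set $N_V$ is nonempty, compact, and semialgebraic over $\mathbb Q$. $\square$

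A small example shows that the limit can be complicated even when the payoffs have no ties.

**Theorem 3** *On a graph with six vertices, there is a nonempty open set of real payoffs for which some player $O$ has exactly three equilibrium strategies, while $P^*_O$ is a Cantor set.*

**Proof:** Take the cycle $O,U',O',U$ and the path $U,D,D'$. Consider any gains sufficiently close to

$$g_U=\tfrac{1+4d+o'}{7}-o,\qquad g_O=u-\tfrac12,\qquad g_D=d'-\tfrac12,$$
$$g_{U'}=\tfrac{1+o}{3}-o',\qquad g_{O'}=u'-\tfrac12,\qquad g_{D'}=d-\tfrac12 .$$

The gain of the leaf $D'$ has a single zero $d^*$, near $1/2$. In equilibrium, $d>d^*$ forces $d'=1$ and then $d=1$. Likewise $d<d^*$ forces $d=0$. So $d\in\{0,d^*,1\}$.

Every choice of these values at the copies of $D$ occurs in an equilibrium, in $G$ and in $\tilde G$. To see this, fix the values and apply Lemma 1(c). Then, wherever $d=d^*$, adjust the indifferent player $D'$ so as to make $D$ indifferent.

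If $g_U>0$ in equilibrium, then $u=1$, so $o=1$, so $g_U<0$. A negative gain is contradictory in the same way. Thus $g_U=0$, and similarly $g_{U'}=0$. Solving these equations shows that each copy of $O$ plays $f_d(o)$, where $o$ is the strategy of the previous copy and $f_d$ is $C^1$-close to $(4+12d+o)/21$.

The three maps $f_d$ are injective contractions of $[0,1]$ with disjoint images. Their fixed points form $N_O$. By Lemma 1(b), $P^*_O$ is their attractor, which is a Cantor set. $\square$

In particular, with independent uniform payoffs on this graph, exact table passing has positive probability of never terminating.

## 4 Exact Tables: Programs on One Cycle

We now make the unrolled game run a program. We allow errors throughout, because Section 6 needs them.

Let $h$ be an affine function with $|h|\le1$ on $[0,1]$. A *switch with test $h$* at a player $X$ is a path $X,L,L'$ whose two new players have gains

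$$g_L=h(x)-2(1-\ell'),\qquad g_{L'}=\ell-1 .$$

**Lemma 4** *Suppose $L$ and $L'$ play $\epsilon$-best responses, where $\epsilon\le1/8$. Then either $\ell\le2\epsilon$ (the switch is* off*), or $\ell\ge1-4\epsilon$ and $h(x)\ge-2\epsilon$ (the switch is* on*). Conversely, $\ell=\ell'=0$ are always best responses, and so are $\ell=\ell'=1$ when $h(x)\ge0$.*

**Proof:** If $\ell'\le1/4$, then $g_L\le-1/2$, and (1) gives $\ell\le2\epsilon$. Otherwise (1) for $L'$ gives $\ell\ge1-4\epsilon\ge1/2$. Then (1) for $L$ gives $h(x)\ge g_L\ge-2\epsilon$. The converse follows by substitution. $\square$

A *program* acts on two real registers $x$ and $y$. Its instructions have the following two forms, or their mirror images with $x$ and $y$ exchanged:

- set $x:=\mu_0(x)$, or alternatively, provided $h(y)\ge0$, set $x:=\mu_1(x)$;
- require $h(y)\ge0$.

Here $h,\mu_0,\mu_1$ are affine with rational coefficients. Plain assignments ($\mu_0=\mu_1$) and free choices ($h=0$) are special cases. A program consists of a *prologue*, executed once, and a *body*, repeated forever. The body must begin by requiring $0\le x\le1$ and $0\le y\le1$. The *size* of a program is a bound on its length and on the absolute values of its coefficients. Denominators do not count toward the size.

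A *run* from an input in $[0,1]^2$ is an infinite execution in which no requirement fails. In a *$\gamma$-run*, tests are relaxed to $h\ge-\gamma$, and each register may be displaced by up to $\gamma$ at the start and after each instruction. A *partial* $\gamma$-run is a finite execution of this kind.

Because of the requirements that open the body, the registers in any partial 1-run lie in $[-R,R]$, for an integer $R\geq 1$ depending only on the size. We represent a register value $t$ by the strategy

$$c(t)=\tfrac12+\tfrac{t}{4R}\in[\tfrac14,\tfrac34].$$

The *lollipop* of a program consists of a path and a cycle:

- the path is $V$, $V'$, one player for each instruction of the prologue, and $Z$;
- the cycle is $J$, $A$, one player for each instruction of the body, and $B$.

An edge joins $Z$ to $J$. Another joins the *head* $V$ to a player $W$, who may belong to any other game. The *walk* starts at $W$ in position 0, follows the path, and then goes around the cycle forever in the order listed.

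Even positions of the walk will carry $x$, and odd positions will carry $y$. We first pad the program with idle instructions so that the cycle has even length, the two displayed forms fall on odd positions, and their mirror images fall on even positions. Padding changes sizes and errors only by constant factors.

In the table below, $p$ and $s$ are the strategies of a player's predecessor and successor on the walk, and $\ell$ belongs to that player's own switch. The parameter $\theta$ is $1$ or $1/2$.

| Player | Gain | Test of its switch |
|---|---|---|
| $V$ | $s-\ell\,c(p)-2(1-\ell)$ | $\theta-v$ |
| $V'$ | $s-c(p)$ | no switch |
| instruction | $s-\ell\,\hat\mu_1(p)-(1-\ell)\,\hat\mu_0(p)$ | $h\circ c^{-1}$, rescaled |
| $Z$ | $(3+p)/10-j$ | no switch |
| $B$ | $j-(6+p)/10$ | no switch |
| $J$ | $a-z-b$ | no switch |
| $A$ | $s-10j+3+3\ell$ | $0$ |

Here $\hat\mu_i=c\circ\mu_i\circ c^{-1}$. For a requirement, $\hat\mu_1$ is the identity and $\hat\mu_0$ is the constant 2. Tests are rescaled by a positive constant depending only on the size. The maximum degree is three.

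**Lemma 5** *There are $C,\epsilon_0>0$, depending only on the size of the program, such that the following hold for the branch at $WV$ and all $0\le\epsilon\le\epsilon_0$.*

*(a) If $v\le\theta$ and there is a run from $(w,v)$, then $(w,v)$ has an extension.*

*(b) If $(w,v)$ has an $\epsilon$-extension with $|g_V|\le8\epsilon$ at the root, then there is a $C\epsilon$-run from $(w,v)$.*

*(c) No Nash equilibrium of the finite game has $g_V=0$.*

*(d) Let $\theta=1/2$. In any $\epsilon$-extension with $v\ge1/8$, the root has $v\le1/2+2\epsilon$ and $|g_V|\le8\epsilon$. When $\epsilon=0$, it suffices that $v>0$.*

**Proof:** The walk lifts to an infinite path in $\tilde G$. We start with (b). Implied constants depend only on the size.

If the switch at $V$ were off, the successor of $V$ would play $2-O(\epsilon)$, which is impossible. So $V'$ plays $c(w)+O(\epsilon)$. This lies in $[1/5,4/5]$, so $V'$ has gain $O(\epsilon)$, and its successor plays $c(v)+O(\epsilon)$.

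Suppose inductively that the current player and its predecessor hold the codes of the registers in a partial $C\epsilon$-run, where $C\epsilon\le1$. Both strategies lie in $[1/4,3/4]$, so the current player has gain $O(\epsilon)$. There are three cases.

*The current player is an instruction.* By Lemma 4, $s=\hat\mu_i(p)+O(\epsilon)$ for some $i\in\{0,1\}$, and $i=1$ only if the test holds up to $O(\epsilon)$. For a requirement, $i=0$ is excluded by $s\le1$. So the instruction is executed with error $O(\epsilon)$.

*The current player is $Z$, and its predecessor plays $p$.* Then $j=(3+p)/10+O(\epsilon)$. The copy of $B$ adjacent to this $J$ has gain at most $-1/5+O(\epsilon)$, whatever its other neighbor plays. Hence $b=O(\epsilon)$. Since $j\in[1/5,4/5]$, we get $a=z+O(\epsilon)$. So $a\in[1/5,4/5]$, and the successor of $A$ plays $p-3\ell+O(\epsilon)$. This forces the switch at $A$ to be off.

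*The current player is $B$, and its predecessor plays $p$.* Now $j=(6+p)/10+O(\epsilon)$. In the same way, $z=O(\epsilon)$ and $a=b+O(\epsilon)$. The successor of $A$ plays $p+3-3\ell+O(\epsilon)$, which forces the switch to be on.

In the last two cases both registers cross the junction with error $O(\epsilon)$, as in an idle instruction. None of these error bounds depends on $C$ or on the position along the walk. Choosing $C$ large and then $\epsilon_0$ small proves (b).

For (a), assign along the walk the values just computed, with no errors. Turn on the switches at $V$ and at the requirements, and set those of the other instructions as the run dictates. At each junction, set the switch of $A$ as above, and give strategy 0 to whichever of $Z$ and $B$ is off the walk. All players on the walk after $W$ have gain 0. The switches are in equilibrium, and the players just given 0 have negative gain. Lemma 1(c) supplies the rest.

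For (c), lift such an equilibrium to $\tilde G$. The proof of (b) with $\epsilon=0$ gives $j\le0.4$ at the first copy of $J$ and $j\ge0.6$ at the second. But in a lift these two values are equal.

For (d), (1) gives $g_V\ge-8\epsilon$. If the switch were off we would have $g_V\le-1+4\epsilon$, so it is on. Hence $v\le1/2+2\epsilon$, and (1) gives $g_V\le4\epsilon$. $\square$

It remains to see what programs can recognize.

**Lemma 6** *For every effectively closed $S\subseteq[0,1]^2$, some program has a run from exactly the points of $S$.*

**Proof:** *Branching.* Suppose that at some point of the body we always have $y\ne\beta$. Let $\mu$ be affine, and let $M>0$ bound $|x|$ and $|\mu(x)|$ at that point. Consider these instructions:

1. do nothing or, provided $y\le\beta$, set $x:=x+3M$;
2. do nothing or, provided $y\ge\beta$, set $x:=\mu(x)+3M$;
3. set $x:=x-3M$ and require $x\ge-M$.

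Exactly one of the two options is available, and declining it violates the requirement. So the sequence applies $\mu$ if $y>\beta$ and does nothing if $y<\beta$.

Say that a register has *tag* $i$ if it lies in $[2i,2i+1]$. Suppose $y$ has a tag $i\in\{1,\dots,m\}$, and let $\nu_1,\dots,\nu_m$ be invertible affine maps. Then we can apply $\nu_i$ to $x$. First apply $\nu_1$. Then, for $e=2,\dots,m$, apply $\nu_e\circ\nu_{e-1}^{-1}$ if $y>2e-1/2$.

*Rules.* A *rule* is a quadruple $(\alpha,\beta,\alpha',\beta')$ of strictly increasing rational affine maps from $[0,1]$ into itself. It may replace $(\alpha(t),\beta(t'))$ by $(\alpha'(t),\beta'(t'))$, for any $t,t'\in[0,1]$. Given $m$ rules, we continue the body after its opening requirements as follows.

1. By free choices, add $2i$ to $y$ for some $i\in\{1,\dots,m\}$.
2. Using the tag of $y$, set $x:=\alpha_i^{-1}(x)$, require $0\le x\le1$, and set $x:=\alpha_i'(x)+2i$.
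3. Using the tag of $x$, set $y:=\beta_i^{-1}(y-2i)$, require $0\le y\le1$, and set $y:=\beta_i'(y)$.
4. By free choices, subtract $2i'$ from $x$ for some $i'\in\{1,\dots,m\}$, and require $0\le x\le1$.

The last requirement forces $i'=i$. The successful passes through this body are therefore exactly the applications of one rule.

*Machines.* Consider a finite automaton with two stacks, each having a bottom marker $\#$. Such an automaton can simulate a Turing machine, and it can expose either marker by moving symbols to the other stack.

Give each state and stack symbol $a$ an increasing rational affine map $\phi_a$ from $[0,1]$ onto a subinterval, with these subintervals nondegenerate and pairwise disjoint. For a word, let $\phi_{a_1\cdots a_e}=\phi_{a_1}\circ\cdots\circ\phi_{a_e}$. We encode state $q$, stacks $\omega\#$ and $\omega'\#$, and unread real inputs $t,t'\in[0,1]$ by the point

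$$\big(\phi_{q\omega\#}(t),\ \phi_{\omega'\#}(t')\big).$$

The prologue creates the initial encoding with two assignments. A transition from $q$ to $q'$ that replaces the top symbols $a,b$ by words $\rho,\rho'$ is the rule $(\phi_{qa},\phi_b,\phi_{q'\rho},\phi_{\rho'})$.

To read input, put $\psi_d(t)=(t+d)/2$ for $d\in\{0,1\}$. When the first stack is empty, the rule $(\phi_{q\#}\circ\psi_d,\mathrm{id},\phi_{q_d\#},\mathrm{id})$ reads a binary digit $d$ of $t$ and moves to state $q_d$. When the second is empty, $(\phi_q,\phi_\#\circ\psi_d,\phi_{q_d},\phi_\#)$ reads a digit of $t'$. At least one digit is always available. Since the subintervals are disjoint, the rules that apply to an encoded configuration are exactly its legal moves.

In stage $e$, the machine reads one more digit of each input and runs the enumeration of the complement of $S$ for $e$ steps. The digits read so far specify a closed square of side $2^{-e}$ containing the input. If this square lies in a listed box, the machine enters a state with no moves. On an input in $S$ this never happens. On any other input it happens for every choice of digits. $\square$

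## 5 Exact Tables: The Possible Limits

We can now prove converses to Lemma 2, beginning with the tables.

**Theorem 7** *For every effectively closed $S\subseteq[0,1]^2$, there is a game with one cycle and maximum degree three in which some limit table $T^*_{WV}$ agrees with $S$ on $[0,1]\times(0,1)$.*

**Proof:** Attach the lollipop of the program from Lemma 6, with $\theta=1$, to a single player $W$ of gain 0. If $0<v<1$, every extension of $(w,v)$ has $g_V=0$ at the root. Now apply Lemma 1(a) and Lemma 5(a,b). $\square$

The rows $v=0$ and $v=1$ cannot be prescribed freely. For each witness $\vec u$, the values of $w$ against which a given pure strategy is a best response are defined by one affine inequality. Each of these rows is therefore a union of at most two intervals.

For projection sets there is no such exception.

**Theorem 8** *Let $N,S\subseteq[0,1]$. There is a game with a player $W$ such that $N_W=N$ and $P^*_W=S$ if and only if*

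1. *$N$ is a nonempty finite union of closed intervals with algebraic endpoints;*
2. *$S$ is effectively closed; and*
3. *$N\subseteq S$.*

*The game can be chosen with maximum degree three. If the endpoints of $N$ are rational, it can also be chosen with just one cycle.*

**Proof:** Necessity was shown in Section 3. For sufficiency, we first build a *source* for $N$. By this we mean a game of maximum degree at most three with an output player $O$, of degree at most two, such that $N_O=P^*_O=N$.

*Gates.* Take one or two multilinear polynomials $F_i$, each in the strategies of at most two existing players, called its inputs. Add a player $O$. For each $F_i$, add a player $U_i$ adjacent to $O$ and to the inputs of $F_i$. The inputs ignore the new players, whose gains are

$$g_{U_i}=F_i-o,\qquad g_O=\textstyle\sum_i u_i-\frac12 .$$

In equilibrium, $o<\max_iF_i$ forces some $u_i=1$ and hence $o=1$. Likewise $o>\max_iF_i$ forces $o=0$. So $o$ equals $\max_iF_i$ clipped to $[0,1]$, both in $G$ and in $\tilde G$. By Lemma 1(c), the gate does not restrict its inputs. A gate applied to disjoint sources is therefore a source for the image of the product of their sets.

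A lone player with gain 0 is a source for $[0,1]$. The two players of a switch with test 0 are a source for $\{0,1\}$. A constant gate is a source for a rational point. From $\{a\}$, $\{b\}$ and $f\in[0,1]$, where $a\le b$, the gate $\max(a,fb)$ produces $[a,b]$. If $N_1$ lies to the left of $N_2$, then the gate $\max(n_1,\ell n_2)$, with $n_i\in N_i$ and $\ell\in\{0,1\}$, produces $N_1\cup N_2$. For rational endpoints, this gives a source for $N$ on a tree.

*Algebraic points.* Let $\alpha\in(0,1)$ be irrational with minimal polynomial $f$. For a small rational $\rho>0$, choose a rational $r$ such that $t^*=(\alpha-r)/\rho\in[1/3,2/3]$. Put

$$Q(t)=t-\frac{f(r+\rho t)}{\rho f'(r)}=c_0+\sum_{i\ge2}c_it^i .$$

Then $Q(t^*)=t^*$. Since $f'(\alpha)\ne0$, we have $c_i=O(\rho)$ for $i\ge2$. We may therefore assume $\sum_{i\ge2}i|c_i|\le1/2$. Every partial sum of $Q(t^*)$ then lies within $1/4$ of $t^*$, and so in $[0,1]$.

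Build a circuit of gates that computes the powers of $t$ and then the partial sums of $Q(t)$. Let its input $t$ be a gate that copies its output. Insert further copy gates so that the inputs of each gate are distinct players and no player feeds more than two gates.

In an equilibrium of the unrolled circuit, let $\Delta$ be the supremum of $|t-t^*|$ over all copies of the input. Each copy of the $i$th power is a product of $i$ such values, so it is within $i\Delta$ of $(t^*)^i$. Clipping does not increase errors, so each copy of the output is within $\Delta/2$ of $t^*$. Hence $\Delta\le\Delta/2$, and $\Delta=0$. Equilibria of the finite circuit exist and lift, so they too have $t=t^*$. A final gate computing $r+\rho t$ is a source for $\{\alpha\}$. We now have a source for $N$ in all cases.

*Assembly.* Let $O$ be the output of this source, and add a path $O,U,W$. Attach to $W$ the lollipop, with $\theta=1/2$, of a program for $S\times[0,1]$. Set

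$$g_U=o-w,\qquad g_W=(1-2v)(u-\tfrac12).$$

Consider a copy of $W$ in an equilibrium of $\tilde G$. If $v>0$, then $w\in S$ by Lemma 5(d,b). If $v=0$, then $U$ and $W$ form a copy gate, so $w=o\in N\subseteq S$. Conversely, let $w\in S$. By Lemma 5(a), $(w,1/2)$ has an extension. It makes $W$ indifferent, and Lemma 1(c) completes it to an equilibrium of $\tilde G$. Thus $P^*_W=S$.

In the finite game, Lemma 5(d,c) forces $v=0$, so $w\in N$. Conversely, given $w\in N$, take an equilibrium of the source with $o=w$. Set $u=1/2$ and $v=0$, and turn off the switch at $V$. Then $g_U=g_W=0$ and $g_V<0$, and Lemma 1(c) completes the equilibrium. Thus $N_W=N$. $\square$

Theorem 8 says that the inclusion $N_W\subseteq P^*_W$ proved by Ortiz and Kearns is the only relation between these two sets that holds in general. It also rules out any effective version of their convergence theorem.

**Corollary 9** *There is a fixed game with one cycle and maximum degree three in which $N_W=\{0\}$, but membership of rational numbers in $P^*_W$ is undecidable. In this game, no computable function of $i$ bounds the number of rounds needed to bring $P^r_W$ within Hausdorff distance $2^{-i}$ of $P^*_W$.*

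**Proof:** Apply Theorem 8 with $N=\{0\}$ and the effectively closed set

$$S=\{0\}\cup\{2^{-i}:\text{the $i$th Turing machine does not halt}\}.$$

If $P^r_W$ is within $2^{-i-2}$ of $S$, then $2^{-i}\in S$ exactly when $2^{-i}\in P^r_W$. The latter is decidable given $r$. $\square$

Both a cycle and a vertex of degree three are needed, even to obtain a Cantor set.

**Theorem 10** *If $G$ is a tree or a cycle, every $P^*_V$ is a countable union of intervals.*

**Proof:** On a tree the tables stabilize after finitely many rounds, so $P^*_V$ is semialgebraic. On a cycle, $v\in P^*_V$ exactly when $(w,v)\in T^*_{WV}$ and $(v,w)\in T^*_{VW}$ for some $w$. It thus suffices to show that each limit table is a countable union of rectangles.

An extension is a sequence $x_0=w,x_1=v,x_2,\dots$ with periodic gains $g_i(x_{i-1},x_{i+1})$. One step of table passing commutes with unions. It also maps a rectangle to finitely many rectangles, since the condition on $g_i$ depends only on whether $x_i$ is $0$, $1$ or interior. Each pure row of a limit table consists of at most two intervals. Hence the pairs having an extension in which some $x_i$ with $i\ge1$ is pure form a countable union of rectangles.

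Let $E$ be the set of $x_0$ for which $g_1=g_3=\cdots=0$ has a solution in $[0,1]$. Define $E'$ in the same way for $x_1$ and the even gains. The table contains $E\times E'$, and all its remaining pairs lie in this product. We show that $E$ is a countable union of intervals; the same proof applies to $E'$.

Each bilinear $g_i$ either factors into two affine functions or vanishes exactly on the graph of a Möbius map. If some odd $g_i$ factors, the set of $x_{i-1}$ that can be continued forever is empty, a point, or $[0,1]$. In that case $E$ is semialgebraic.

Otherwise $E=\bigcap_{t\ge0}M^{-t}(E_0)$, where $M$ is the Möbius map of one period and $E_0\subseteq[0,1]$ is a finite union of intervals. If $M$ is conjugate to an irrational rotation, then $E$ is empty. If not, every orbit of $M^{-1}$ on the projective line is finite or convergent. The endpoints of all the sets $M^{-t}(E_0)$ then have countable closure, and each complementary arc lies inside $E$ or outside it. $\square$

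## 6 Approximate Tables

Discretized tables converge within $O(nk/\tau^2)$ rounds because each round before convergence removes an entry. To match this bound we use a counter that advances once per lap of a long cycle, as in the Domino example discussed by (Berkholz and Verbitsky 2013).

The difficulty is that each player may introduce an error of order $\epsilon$, while the two digits of the counter must be stored with precision of the same order. Errors must therefore be removed at nearly every player, using only a constant number of extra players each time. A lollipop does this.

Let $q=2^d$, $\delta=1/(4q)$ and $K=\{1/2+i\delta:0\le i<q\}$. A *filter* is the lollipop, with $\theta=1/2$, of the following program.

- *Prologue:* set $x:=4x-2$; require $x\le1-1/q$; set $y:=1/q$.
- *Body:* require $0\le x,y\le1$; set $y:=2y$ or, provided $x\le0$, leave $y$ unchanged; set $x:=2x$ or $x:=2x-1$.

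The size of this program is bounded independently of $q$. All implied constants in this section are therefore absolute.

**Lemma 11** *For a filter with head $V$ attached to $W$, the pair $(w,1/2)$ has an extension for every $w\in K$. Conversely, there are constants $c_0>0$ and $C_0\ge1$ such that the following holds whenever $q\eta\le c_0$. If $(w,v)$ has an $\eta$-extension and $v\ge1/8$, then $v\le1/2+2\eta$ and $w$ is within $C_0\eta$ of $K$.*

**Proof:** For $w\in K$, the prologue makes $x$ a multiple of $1/q$ in $[0,1)$. After $d$ doublings modulo 1 we have $x=0$ and $y\le1$, and both registers can then stay fixed. Lemma 5(a) applies.

Conversely, Lemma 5(d,b) gives the bound on $v$ and an $O(\eta)$-run. Let $x_t,y_t$ be the registers at the start of pass $t\ge0$. If $y$ were doubled in all of the passes $0,\dots,d$, then $y_{d+1}\ge2-O(q\eta)$, violating a requirement. So $|x_t|=O(\eta)$ for some $t\le d$.

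Now $x_t$ differs from $2^tx_0$ by an integer plus $O(2^t\eta)$. Hence $x_0$ is within $O(\eta)$ of a multiple of $2^{-t}$, and thus of a multiple of $1/q$. For small $c_0$, the requirements place this multiple in $[0,1-1/q]$. $\square$

**Theorem 12** *There is a constant $\kappa>0$ with the following property. For all $n\ge1/\kappa$, $0<\epsilon\le\kappa$ and $0<\tau\le\epsilon/7$, there is a game with at most $n$ players on which discretized table passing takes at least $\kappa n/\epsilon^2$ rounds to converge. Its graph has maximum degree three, and its cycles are pairwise disjoint.*

**Proof:** Take a ring $Y_1,\dots,Y_m$ with $m\ge4$ even. For each $i\le m-2$, attach to $Y_i$ a filter with head $V_i$. Give $Y_{m-1}$ a switch $\ell_1$ with test $3/4-\delta-y_{m-1}$, and give $Y_m$ a switch $\ell_2$ with test 0. Writing $p$ and $s$ for the strategies of the previous and next players on the ring, set

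$$
\begin{aligned}
g_{Y_i}&=s-p-4(\tfrac12-v_i)\qquad(i\le m-3),\\
g_{Y_{m-2}}&=s-p-\delta-4(\tfrac12-v_{m-2}),\\
g_{Y_{m-1}}&=s-p-\delta(1-\ell_1),\\
g_{Y_m}&=s-p+\ell_2/4 .
\end{aligned}
$$

There are $O(m)$ players, so we can take $m=\Omega(n)$. All gains are bounded by an absolute constant $\Lambda\ge1$. An $\epsilon$-best response in the scaled game is an $\eta$-best response for these gains, where $\eta=\Lambda\epsilon$. Let $q$ be the largest power of two with $q\eta\le c_1$, for a sufficiently small constant $c_1\le c_0$. Then $q=\Omega(1/\epsilon)$.

Let $e$ be the entry of the table from $Y_2$ to $Y_1$ obtained by rounding $(1/2,1/2)$ down to the grid. Write $y_1,y_2,\dots$ for the strategies along the unrolled ring. A *lap* leads from $(y_1,y_2)$ to $(y_{m+1},y_{m+2})$.

*The entry $e$ survives $(q^2-1)m$ rounds.* Start a lap at $(a,b)\in K^2$, with $a$ and $b$ not both maximal. Set every $v_i=1/2$, as Lemma 11 permits, and choose each successor so that the ring gain is 0. Then $y_{m-2}=b$ and $y_{m-1}=a+\delta$.

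If $a+\delta\in K$, take $\ell_1=1$ and $\ell_2=0$, so the lap ends at $(a+\delta,b)$. Otherwise $a+\delta=3/4$. Take $\ell_1=0$ and $\ell_2=1$, so the lap ends at $(1/2,b+\delta)$. From $(1/2,1/2)$ we can make $q^2-1$ such laps. This gives an exact extension to depth $(q^2-1)m$.

Now round every strategy down to the grid. A scaled gain has absolute value at most 1, and hence slope at most 2 in each of its at most three arguments. The left sides of (1) thus change by at most $7\tau\le\epsilon$. Lemma 1(a) gives the claim.

*The entry $e$ is eventually removed.* Suppose not. Then it has an $\eta$-extension, by Lemma 1(a). We write $\gtrsim$, $\lesssim$ and $\approx$ for relations that hold up to $O(\eta)$. We only ever chain a bounded number of them, and we choose $c_1$ so that all resulting errors are below $\delta/10$.

Call $y_i$ *regular* if it is within $C_0\eta$ of a point of $K$, and denote that point by $[y_i]$. Both $y_1$ and $y_2$ are regular.

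Suppose position $i\ge2$ has a filter and $y_i\ge1/5$. Its gain is then $\gtrsim0$. Since $s-p\le1$, the head of its filter plays $v\gtrsim1/4$. Lemma 11 shows that $y_i$ is regular and that $v\lesssim1/2$. Therefore

$$y_i\text{ is regular}\qquad\text{and}\qquad y_{i+1}\gtrsim y_{i-1}, \tag{2}$$

with an additional $\delta$ on the right at copies of $Y_{m-2}$.

Consider a lap that starts with regular values, and let $a=[y_1]$ and $b=[y_2]$. Apply (2) for $i=2,\dots,m-2$ in turn. All of $y_1,\dots,y_{m-2}$ are regular, and among them $[y_{i+1}]\ge[y_{i-1}]$. These inequalities are exact, so errors do not accumulate along the ring. We obtain

$$y_{m-2}\gtrsim b,\qquad y_{m-1}\gtrsim a+\delta .$$

Applying (1) at positions $m-1$ and $m$ in turn gives

$$y_m\gtrsim y_{m-2}+\delta(1-\ell_1),\qquad y_{m+1}\gtrsim y_{m-1}-\ell_2/4\gtrsim\tfrac14 .$$

By (2) at positions $m+1$ and $m+2$, both $y_{m+1}$ and $y_{m+2}$ are regular, and $y_{m+2}\gtrsim y_m$. Put $a'=[y_{m+1}]$ and $b'=[y_{m+2}]$. Then $b'\ge b$, and $b'>b$ if the first switch is off.

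If the first switch is on, then $y_{m-1}\lesssim3/4-\delta$. So $y_{m-1}\in[1/5,4/5]$ and its gain is $\approx0$, which gives $y_m\approx y_{m-2}$. Then $y_m\in[1/5,4/5]$ as well, so $y_{m+1}\approx y_{m-1}-\ell_2/4$. If the second switch were on, we would have $y_{m+1}\lesssim1/2-\delta$, contradicting regularity. So it is off, and $a'>a$.

In both cases $(b',a')$ is lexicographically greater than $(b,a)$. The same argument applies to every lap, which is impossible because $K^2$ is finite.

Thus $e$ is removed, but only after more than $(q^2-1)m=\Omega(n/\epsilon^2)$ rounds. $\square$

The resolution prescribed for NashProp is $\tau=\epsilon/(2^{k+1}k\log k)$. For $k=3$ this is a constant multiple of $\epsilon$ below $\epsilon/7$. Theorem 12 and the upper bound of Ortiz and Kearns therefore show that the worst-case number of rounds is $\Theta(n/\tau^2)$. The lower bound concerns table passing itself, and the game that attains it depends on $\epsilon$.
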